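# LOWER BOUNDS FOR INFERRING THE MEAN REWARD OF A LEARNED TREATMENT RULE UNDER SEQUENTIAL RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

We study how accurately a trial can estimate the mean reward of a treatment rule learned from its own data. There are two arms, $n$ patients, $d$ equiprobable strata and binary rewards with means in $[1/4,3/4]$. The assignment probabilities are known and at least $t$. Uniform convergence gives a mean squared error of order $d/(tn)$, whatever the design and the learner.

We show that no estimator can do much better in general. For $t$ below an absolute constant and $d_0\le d\le t^2n$, with $d_0$ an absolute constant, we construct a sequential design and a learner that force a squared error of order at least $d^{1-\alpha}/(tn)$, where $\alpha=t^{1/20}$. Under every nonadaptive design, by contrast, order $d^{3/4}/(tn)$ is attainable for every learner. Adaptivity therefore has a polynomial worst-case price even when the positivity bound is fixed.

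For $t=(\log n)^{-5}$ and a suitable $d\le n$, we construct a trial whose learned rule differs from control in mean reward by at least $1/9$ with probability tending to one. Asymptotically, no statistic guesses the sign of this difference better than a coin.

*Key words and phrases.* Bandits, data-adaptive parameter, minimax lower bound, sequential design, treatment rule.

## 1. Introduction.

A trial that learns a treatment rule (TR) should also report how good that rule is. Chambaz, Zheng and van der Laan [3] study this problem when the randomization probabilities are updated as data accrue. Their estimator targets the mean reward of the learned TR, which is a data-adaptive parameter. Their theorem requires assignment probabilities bounded away from zero and a class of candidate TRs with a small uniform entropy integral. The entropy enters through a maximal inequality for martingales.

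A maximal inequality controls all candidate TRs at once, although only one of them has to be evaluated. The statistician knows how that one was selected and could try to correct for the selection. We ask how much the dependence on entropy can be improved when any estimator is allowed.

The answer depends on whether the design adapts. On $d$ strata, the class of all TRs has an entropy integral of order $\sqrt d$. With noisy rewards and a nonadaptive design, the resulting factor $d$ in the squared error can always be reduced to $d^{3/4}$. Our main result is that, for sequential designs with a small positivity bound $t$, it cannot in general be reduced below $d^{1-t^{1/20}}$. In the same trials, the mean reward of any fixed TR is estimable with squared error $1/(tn)$.

Other positive results restrict the learner too. Jia, Imai and Li [8] evaluate the final policy of a bandit under a stability condition. Whitehouse, Brunskill and Syrgkanis [13] infer the best improvement over a baseline within a class of finite dimension, allowing the assignment probabilities to decay.

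The closest negative results concern independent observations. Elder [4] exploits posteriors that are very uncertain in one direction. Gastpar, Nachum, Shafer and Weinberger [6] and Feldman, Kale, Raman, Talwar and Tewari [5] exhibit data-adaptive parameters that no procedure estimates consistently. Their examples use observations that rule out hypotheses outright, which never happens in our model. Lower bounds for adaptive linear regression [9, 10] concern a fixed functional and impose no positivity bound. We know of no earlier separation between sequential and nonadaptive designs, under the same positivity bound, for the mean reward of a learned TR.

Our design steers the posterior so that it has two distant modes exactly when the trial ends. The difficulty is that positivity forces the collection of noisy observations, which tend to destroy any such balance. We borrow a device from Gurel-Gurevich, Peres and Zeitouni [7], who localize a martingale by running it fast until it returns to zero and slowly afterwards, over geometrically shrinking periods. Used alone, this device succeeds with vanishing probability. We combine it with a recursive one-time pad that confines each failure to a small part of the population. The recursion is in the spirit of von Neumann's construction of reliable systems from unreliable components [12].

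*Organization.* Section 2 gives the setting and two upper bounds. Section 3 states the lower bounds, Section 4 describes the construction, and Section 5 discusses what remains open. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2. Evaluating a learned treatment rule.

### 2.1. *Statistical setting.*

We observe $\mathbf O_n\equiv(O_1,\dots,O_n)$, where $O_i\equiv(W_i,A_i,Y_i)$. Given the past:

- $W_i$ is uniform on $\mathcal W\equiv\{1,\dots,d\}$;
- $A_i\in\{0,1\}$ is drawn from $g_i(\cdot|W_i)$, where $g_i$ is a known function of $\mathbf O_{i-1}$;
- $Y_i$ is Bernoulli with mean $Q(A_i,W_i)$.

The unknown $Q$ ranges over all functions with values in $[1/4,3/4]$. This is a submodel of the binary-reward version of [3], (2.1). Let $\mathcal G(t)$ be the set of designs $\mathbf g\equiv(g_1,\dots,g_n)$ for which $g_i(a|w)\ge t$ always holds.

A *learner* is any map from $\mathbf O_n$ to a TR $r_n:\mathcal W\to\{0,1\}$. The parameter of interest is $\psi_{r_n}$, where
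$$\psi_r\equiv\frac1d\sum_{w}Q(r(w),w).$$
It is denoted $\psi_{r_n,0}$ in [3]. We measure the difficulty of a design by
$$R(\mathbf g)\equiv\max_{r_n}\,\inf_{\hat\psi}\,\sup_Q E_{Q,\mathbf g}(\hat\psi-\psi_{r_n})^2 .$$
The estimator $\hat\psi$ may depend on both the design and the learner. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2. *Two upper bounds.*

The first bound is the standard one given by inverse probability weighting.

**PROPOSITION 2.1.** *Let $\mathbf g\in\mathcal G(t)$. For each fixed TR $r$, some estimator of $\psi_r$ has mean squared error at most $1/(tn)$. Moreover, $R(\mathbf g)\le 2d/(tn)$.*

Say that $\mathbf g$ is *frozen for the last $m$ patients* if $g_{n-m+1},\dots,g_n$ are functions of $\mathbf O_{n-m}$.

**PROPOSITION 2.2.** *Let $\mathbf g\in\mathcal G(t)$ be frozen for the last $m$ patients, with $1\le m\le n/2$. Set $v\equiv\min\{1,d/(tn)\}$. Then*
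$$R(\mathbf g)\le Cv^{3/4}(tm)^{-1/4}.$$
*In particular, if $\mathbf g$ is nonadaptive and $d\le tn$, then $R(\mathbf g)\le Cd^{3/4}/(tn)$.*

This proposition serves as our benchmark. Its proof combines two known ideas. Posterior correlations are controlled by the value of an additional observation [11], and an additional observation can be imitated by mixing a synthetic one into the sample [1].

## 3. Lower bounds.

### 3.1. *Main results.*

**THEOREM 3.1.** *There are absolute constants $t_0,c,d_0>0$ with the following property. Let $0<t\le t_0$ and $d_0\le d\le t^2n$, and set $\alpha\equiv t^{1/20}$. There exist $\mathbf g\in\mathcal G(t)$ and a learner such that every estimator $\hat\psi$ satisfies*
$$\sup_Q P_{Q,\mathbf g}\left((\hat\psi-\psi_{r_n})^2\ge c\,\frac{d^{1-\alpha}}{tn}\right)\ge\frac15. \tag{3.1}$$

The bound extends to the empirical cumulative pseudo-regret of [3],
$$\mathscr E_n\equiv\frac1n\sum_{i=1}^n\big(Y_i-Q(r_n(W_i),W_i)\big).$$

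**COROLLARY 3.1.** *Assume the conditions of Theorem 3.1.*

(i) *If $t\le(\log d)^{-20}$, then*
$$c\,\frac d{tn}\le\sup_{\mathbf g\in\mathcal G(t)}R(\mathbf g)\le\frac{2d}{tn}.$$

(ii) *If $d^{1+\alpha}\le cn$, then (3.1) holds with $\mathscr E_n$ in place of $\psi_{r_n}$ and $1/6$ in place of $1/5$.*

When $t$ decays logarithmically, consistency itself can fail.

**THEOREM 3.2.** *Let $t_n\equiv(\log n)^{-5}$. For each large $n$, there exist $d\le n$, a design in $\mathcal G(t_n)$, a learner and a prior on $Q$ with the following properties.*

(i) *Almost surely, $Q(0,\cdot)=1/2$ and $Q(1,\cdot)$ takes values in $\{1/4,3/4\}$.*

(ii) *Under the joint law of $Q$ and the data, $P(|\psi_{r_n}-1/2|\ge1/9)\to1$.*

(iii) *Under the same law, every statistic equals the sign of $\psi_{r_n}-1/2$ with probability at most $1/2+o(1)$.*

### 3.2. *Commenting on the results.*

For the class of all TRs on $\mathcal W$, assumption A4 of [3] requires $d=o(n)$, and A4\* requires bounded $d$. Theorem 3.1 limits what a different estimator could gain. For any $\gamma<1$, a squared error of order $d^\gamma/n$ is unattainable at some fixed $t>0$. In the regime of Corollary 3.1(i), uniform convergence gives the exact minimax order.

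Fix a small $t$ and take $d=\lfloor t^2n\rfloor$. Under every nonadaptive design in $\mathcal G(t)$, every learner can be evaluated with error $O_P(n^{-1/8})$. Under the design of Theorem 3.1, the error is at least of order $n^{-\alpha/2}$, and $\alpha$ tends to zero with $t$. With the positivity bound of Theorem 3.2, nonadaptive designs still allow error $n^{-1/8}$ up to logarithms.

Exceptional laws play no part. The blip $Q(1,w)-Q(0,w)$ has the same nonzero absolute value in all strata. That value is bounded away from zero in both cases of the previous paragraph.

The learner of Theorem 3.1 is posterior sampling with a fixed seed: it draws $Q$ from the posterior and returns the corresponding optimal TR. The design is built for the purpose. Neither is the weighted risk minimization scheme of [3], and the bounds are worst-case statements over designs and learners.

## 4. The prior and the sampling scheme.

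### 4.1. *A recursive prior.*

Fix positive integers $k_j,K_j$ for $j\ge0$. Set $b_j\equiv k_j+K_j$ and $B_j\equiv\prod_{i<j}b_i$.

A *unit* of height $0$ is a stratum. A *group* is a disjoint union of units of equal height. A unit of height $j+1$ consists of two groups of units of height $j$: its *key*, with $k_j$ units, and its *cipher*, with $K_j$ units. Units and groups are called *blocks*.

Every block carries a sign in $\{-1,1\}$. A top block receives a uniform sign, and the other signs are generated downwards:

- the units of a group inherit its sign;
- in a unit with sign $\sigma$, the key receives a fresh uniform sign $\varrho$ and the cipher receives $\varrho\sigma$.

Let $\theta_w$ be the sign of stratum $w$, with $\theta_w\equiv-1$ outside the top block. For some $0<\delta\le1/2$, set
$$Q(0,w)\equiv\tfrac12,\qquad Q(1,w)\equiv\tfrac12(1+\delta\theta_w).$$
A treated patient provides a *reading* $(w,y)\equiv(W_i,2Y_i-1)$. Under any design, the posterior is proportional to the prior times $\prod(1+\delta y\theta_w)$, the product being over all readings.

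The *local posterior* of a block uses a uniform prior on its sign and only the readings inside it. Under this posterior, let $x$ be the mean of the sign. Let $\mu^\pm$ and $V^\pm$ be the mean and covariance of the block's vector $(\theta_w)$, given that the sign is $\pm1$. Using Euclidean and Frobenius norms, define
$$S\equiv\tfrac12(\mu^+-\mu^-),\qquad\Delta\equiv\|S\|^2,\qquad\Gamma\equiv\max_\pm\|V^\pm\|_F .$$
We want the top block to end with $x$ near zero, $\Delta$ large and $\Gamma\ll\Delta$.

### 4.2. *Schedules.*

It is convenient to work in continuous time. Given $\theta$, each stratum has an independent Poisson stream of readings, with intensity $\delta^{-2}$ per unit of *exposure*. A *schedule* on $[0,T]$ specifies predictable rates $\lambda_w(s)\in[1,\Lambda]$ at which the exposures grow. The minimum rate $1$ represents the positivity bound. Lemma B.3 converts a schedule into a design.

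### 4.3. *The scheme behind Theorem 3.1.*

Let $\epsilon_0$ be a sufficiently small absolute constant that is a power of $2$. Set $t_0\equiv\epsilon_0^{20}$ and $d_0\equiv\epsilon_0^{-4}$. Let $\epsilon_*$ be the power of $2$ in $[\alpha,2\alpha)$, so that $\epsilon_*\le\epsilon_0$. Define
$$\epsilon_j\equiv\max\{2^{-j}\epsilon_0,\epsilon_*\},\quad k_j\equiv\epsilon_j^{-4},\quad K_j\equiv\epsilon_j^{-5},\quad\kappa_j\equiv\epsilon_j^{19},$$
$$T_0\equiv4\epsilon_0^{21},\qquad\delta^2\equiv T_0\,\frac d{tn}.$$
Note that $\delta^2\le t\le\epsilon_j^{20}$ for every $j$.

Let $J$ be the largest integer with $k_0B_J\le d$. The top block is a group of $L\equiv\lfloor d/B_J\rfloor$ units of height $J$. Thus
$$k_0\le L\le k_0b_J,\qquad LB_J\ge d/2. \tag{4.1}$$

All rates equal $1$ until time $T_0$, when the units of height $0$ are declared *complete*. Stages $j=0,\dots,J-1$ follow. Let $D_j$ be the expectation of $\Delta$ for a unit of height $j$ at its completion, and set $U_j\equiv\epsilon_j^2/D_j$. Stage $j$ has two phases, each of duration $\kappa_jU_j$. Every unit of height $j+1$ proceeds as follows.

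1. Its cipher is exposed at rate $1/\kappa_j$ until the cipher's $|x|$ is at most $\delta$ or the phase ends. If this level is reached, possibly at once, the cipher is *reset*.
2. If the cipher was reset, the key is exposed at rate $1/\kappa_j$ throughout the second phase.

All unspecified rates equal $1$. At the end of the stage, the unit is complete.

After a reset, reading the key makes the whole cipher depend on the sign of the unit, while revealing little about that sign. Without a reset, the key stays almost unread and hides whatever was learned about the cipher.

Once a unit is complete, all its strata share a common rate. We write $x(u),\Delta(u),\Gamma(u)$ for its statistics after a further common exposure $u$, continuing the Poisson streams as needed. At height $j$, upper and lower bars denote suprema and infima over $0\le u\le4U_j$.

**PROPOSITION 4.1.** *If $\epsilon_0$ is small enough, then a complete unit of height $j\le J$ satisfies*
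$$Ex(0)^2\le\epsilon_j^{15},\qquad E\overline\Delta^{\,2}\le2D_j^2,\qquad E\overline\Gamma^{\,2}\le4D_j^2. \tag{4.2}$$
*Moreover, for $j<J$, with $C$ not depending on $\epsilon_0$,*
$$D_{j+1}\ge(1-C\epsilon_j)b_jD_j,\qquad U_{j+1}\le U_j/2. \tag{4.3}$$

Each stage therefore multiplies the expected squared distance between the two modes by almost the factor by which it multiplies the number of strata. The sign remains nearly undetermined throughout.

## 5. Discussion.

Known and positive randomization probabilities do not make a learned TR as easy to evaluate after a sequential trial as after a traditional one. Our examples rely on adaptation close to a known final sample size. Proposition 2.2 shows that freezing the design for the last $m$ patients restores consistency as soon as $tm\to\infty$. The learner may still use those patients' outcomes.

We have not optimized the exponents $1/20$ and $5$, and our $t_0$ is far smaller than the values used in practice. For fixed $t$, Theorem 3.1 gives a slow rate but does not give inconsistency. We do not know whether a bound $d^{1-\beta(t)}/(tn)$ with $\beta(t)>0$ holds for all designs in $\mathcal G(t)$. Nor do we claim that the exponent $3/4$ in Proposition 2.2 is optimal.

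## APPENDIX A: PROOFS

### A.1. *Proofs of the upper bounds.*

In this subsection, norms and inner products are those of $L^2(\nu)$, with $\nu$ uniform on $\{0,1\}\times\mathcal W$. Then $\psi_r=\langle h_r,Q\rangle$, where $h_r(a,w)\equiv2\cdot\mathbf 1\{a=r(w)\}$ and $\|h_r\|^2=2$.

**PROOF OF PROPOSITION 2.1.** Set
$$\xi_i(a,w)\equiv\frac{d\,\mathbf 1\{A_i=a,W_i=w\}Y_i}{g_i(a|w)},\qquad\hat Q\equiv\frac1n\sum_i\xi_i .$$
Conditionally on the past, $\xi_i$ has mean $Q$ and
$$E\langle h_r,\xi_i\rangle^2\le1/t,\qquad E\|\xi_i\|^2\le d/t,\qquad E\|\xi_i\|^4\le d^2/t^3. \tag{A.1}$$
Use the estimators $\langle h_r,\hat Q\rangle$ and $\langle h_{r_n},\hat Q\rangle$. Both claims follow from orthogonality of martingale increments and Cauchy–Schwarz. ∎

**PROOF OF PROPOSITION 2.2.** Let $\tilde Q$ be the above estimator computed from $\mathbf O_{n-m}$ and clipped to $[1/4,3/4]$. For fixed $M$ and centered $\xi$,
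$$E\|M+\xi\|^4\le\|M\|^4+8\|M\|^2E\|\xi\|^2+3E\|\xi\|^4 .$$
Iterating this with (A.1) gives $E\|\tilde Q-Q\|^4\le Cv^2$ when $d\le tn$. Otherwise that bound is trivial.

Fix a learner. The sample space is finite, the parameter set is compact, and the risk is continuous and convex in the estimator. By the minimax theorem, it suffices to bound the Bayes risk under an arbitrary prior. That risk is at most $2E\beta$, where $\beta$ is the largest eigenvalue of the posterior covariance of $Q$. Let $\phi$ be a corresponding unit eigenvector.

Let $P_Q$ be the law of one observation with $(A,W)\sim\nu$, and add an observation $O'\sim P_Q$. Write $\bar Q$ and $\bar Q'$ for the posterior means without and with $O'$. Given $\mathbf O_n$, the variable $\phi(A',W')Y'$ has variance at most $1$ and covariance $\beta$ with $\langle\phi,Q\rangle$. Hence $\langle\phi,\bar Q'\rangle$ has conditional variance at least $\beta^2$. With $F\equiv\|\bar Q'-Q\|^2$, this gives
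$$E\beta^2\le E\|\bar Q-Q\|^2-EF. \tag{A.2}$$

Mark each of the last $m$ patients with probability $t/g_i(A_i|W_i)$. The number $N$ of marks is binomial$(m,2t)$ and independent of $(Q,\mathbf O_{n-m})$. Condition on $Q$, $\mathbf O_{n-m}$, the marks and the unmarked observations. Because the design is frozen, the $N$ marked observations and $O'$ are then independent with law $P_Q$. Moreover, $F$ is symmetric in them. Let $\bar L$ be the average of $dP_{\tilde Q}/dP_Q$ over these $N+1$ observations.

Replacing $O'$ in $\bar Q'$ by a draw from $P_{\tilde Q}$ gives a randomized estimator based on $\mathbf O_n$. By symmetry its risk is $E(F\bar L)$, and this is at least $E\|\bar Q-Q\|^2$. Thus (A.2) yields $E\beta^2\le E[F(\bar L-1)]$.

Conditional Jensen gives $EF^2\le16E\|\tilde Q-Q\|^4\le Cv^2$. Also,
$$E(\bar L-1)^2\le\tfrac{16}3\,E\|\tilde Q-Q\|^2\;E\frac1{N+1}\le\frac{Cv}{tm}.$$
Therefore $E\beta^2\le Cv^{3/2}(tm)^{-1/2}$, which proves the claim. ∎

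### A.2. *Proof of Proposition 4.1.*

We start with a symmetry. Define the *flip set* of a block recursively. It is the stratum itself at height $0$, the union of the units' flip sets for a group, and the cipher's flip set for a higher unit. Reversing $\theta_w$ and the readings on this set exchanges the two values of the block's sign. Each sub-block meets the set either in its own flip set or not at all, so its $|x|,\Delta,\Gamma$ are unchanged.

The schedule depends only on values of $|x|$. Consequently, the law of the process $(|x|,\Delta,\Gamma)$ of a complete unit does not depend on its sign. These processes are therefore independent and identically distributed over the units of a group.

Next, $E\sqrt{1-x(0)^2}$ is the Hellinger affinity between the laws of a block's history under its two signs. It multiplies over the units of a group. Since $z/2\le1-\sqrt{1-z}\le z$ on $[0,1]$, a group of $N$ complete units satisfies
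$$Ex_{\rm group}(0)^2\le2N\,Ex_{\rm unit}(0)^2. \tag{A.3}$$

We argue by induction. At height $0$, $\Delta=1$ and $\Gamma=0$, and Lemma B.2 gives $Ex(0)^2\le2T_0\le\epsilon_0^{15}$. Now assume (4.2) at height $j$ and drop the index $j$. Thus $UD=\epsilon^2$.

*Step 1: $\Delta$ changes little.* By symmetry, we may condition on the sign being $+1$. Lemma B.2(ii) and Doob's inequality give
$$\sup_{u\le4U}\|S(u)-S(0)\|\le M^*+8U\,\overline\Gamma\,\overline\Delta^{1/2},\qquad E(M^*)^2\le64U\,E\overline\Gamma^{\,2},$$
where $M^*\equiv\sup_{u\le4U}\|M(u)\|$. We also have $|\Delta(u)-\Delta(0)|\le2\overline\Delta^{1/2}\|S(u)-S(0)\|$. Cauchy–Schwarz and (4.2) then imply
$$E(\overline\Delta-\underline\Delta)\le CU^{1/2}D^{3/2}+CUD^2\le C\epsilon D. \tag{A.4}$$

Consider a group of $N$ complete units, and let $Z$ be the sum of their $\underline\Delta$. The group's $\Delta(u)$ is at least $Z$ on $[0,4U]$. By (A.4), (4.2) and Chebyshev's inequality,
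$$EZ\ge(1-C\epsilon)ND,\qquad\operatorname{Var}Z\le2ND^2,\qquad P(Z<ND/2)\le C/N. \tag{A.5}$$
The group's $\overline\Delta$ has mean at most $2ND$. Hence, for stopping times $\tau\le\tau'\le\min\{\tau+2\kappa U,4U\}$, Lemma B.2(i) gives
$$E\big(x(\tau')-x(\tau)\big)^2\le8N\kappa UD=8N\epsilon^{21}. \tag{A.6}$$

Now take a unit of height $j+1$ with a uniform sign. Subscripts $1$ and $2$ refer to its key and cipher. Their signs are independent and uniform, so their exposure-indexed processes are independent.

*Step 2: the reset rarely fails.* Let $H$ be the event that the cipher is not reset. Condition on its history at the start of the stage, and put $h\equiv|x_2(0)|$.

Suppose that $\delta<h<1/2$ and, without loss of generality, that $x_2(0)=h$. Let $\zeta$ be the exit time of $x_2$ from $(\delta,1/2)$, capped at $U$. Jumps are at most $2\delta$, so $x_2(\zeta)\ge-\delta$. Optional stopping gives $E|x_2(\zeta)|\le h+2\delta\le3h$. Therefore, conditionally,
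$$P(x_2(\zeta)\ge1/2)\le6h,\qquad E\langle x_2\rangle_\zeta\le3h .$$
On the event $H\cap\{x_2(\zeta)<1/2\}\cap\{Z_2\ge KD/2\}$, we have $\zeta=U$ and
$$\langle x_2\rangle_\zeta\ge\tfrac9{16}\,UKD/2\ge1 .$$
So $H\cap\{Z_2\ge KD/2\}$ has conditional probability at most $9h$. This bound is trivial when $h\le\delta$ or $h\ge1/2$. By (A.3) and (A.5),
$$P(H)\le9\sqrt{2K\epsilon^{15}}+C/K\le C\epsilon^5. \tag{A.7}$$

*Step 3: the new sign stays hidden.* Let $X_1,X_2$ be the values of $x_1,x_2$ at the end of the stage. After a reset, the cipher receives exposure at most $2\kappa U$. By (A.6),
$$E[X_2^2;H^c]\le2\delta^2+16K\epsilon^{21}\le C\epsilon^{16}. \tag{A.8}$$
On $H$, we have $X_1=x_1(2\kappa U)$. The latter variable is independent of $H$. By (A.3) and (A.6), its second moment is at most $Ck\epsilon^{15}=C\epsilon^{11}$.

By Lemma B.1, the new unit has $x(0)=X_1X_2$. Hence
$$Ex(0)^2\le C\epsilon^{16}+C\epsilon^5\epsilon^{11}\le(\epsilon/2)^{15}\le\epsilon_{j+1}^{15}.$$

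*Step 4: growth.* On $H^c$, we have $X_1=x_1(U+\kappa U)$. Set
$$I\equiv\frac1U\int_0^U\big(1-x_1(u)^2\big)\,du .$$
Since $x_1$ is a martingale, $E[1-x_1(U+\kappa U)^2]\le EI$. On $\{Z_1\ge kD/2\}$, Jensen's inequality and Lemma B.2(i) give
$$I^2\le\frac{2\langle x_1\rangle_U}{kUD}=2\epsilon^2\langle x_1\rangle_U .$$
As $E\langle x_1\rangle_U\le1$, it follows that $EI\le C/k+\sqrt2\epsilon$.

Together with (A.7) and (A.8), this shows that $G\equiv X_1^2(1-X_2^2)^2\in[0,1]$ has mean at least $1-C\epsilon$. By Lemma B.1 and (A.5),
$$D_{j+1}\ge E(GZ_2)\ge EG\;EZ_2-\sqrt{\operatorname{Var}Z_2}\ge(1-C\epsilon)KD .$$
Since $b=(1+\epsilon)K$, the first part of (4.3) follows. The second holds because $D_{j+1}\ge2D$ and $\epsilon_{j+1}\le\epsilon$.

*Step 5: moments.* Each of the $b$ constituent units receives exposure at most $2U$ during the stage. A further exposure of $4U_{j+1}\le2U$ keeps it within $[0,4U]$. Let $\Sigma$ be the sum of their $\overline\Delta$. By (A.4), (4.2) and (4.3),
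$$E\Sigma^2\le(1+C\epsilon)b^2D^2+2bD^2\le2D_{j+1}^2 .$$
By Lemma B.1, the new unit satisfies $\overline\Delta\le\Sigma$ and
$$(E\overline\Gamma^{\,2})^{1/2}\le2\sqrt b\,D+\sqrt2\,D_{j+1}\le2D_{j+1}.$$
This proves (4.2) at height $j+1$. None of the constants depends on $j$ or $\epsilon_0$, so one small choice of $\epsilon_0$ serves at all heights. ∎

### A.3. *Proofs of Theorem 3.1 and Corollary 3.1.*

*Step 1: the final posterior.* Since $B_J\le d$, at most $\log d/\log(1/\epsilon_*)$ indices $j<J$ have $\epsilon_j=\epsilon_*$. Therefore
$$\sum_{j<J}\epsilon_j\le2\epsilon_0+\frac{2\alpha\log d}{\log(1/\epsilon_0)}.$$
For small $\epsilon_0$, (4.3) gives $D_J\ge B_Jd^{-\alpha/2}/2$. By (4.1), $LD_J\ge d^{1-\alpha/2}/4$.

Consider the top block at the end of the schedule. By (4.1), (4.2), (A.3) and Lemma B.1,
$$Ex^2\le2L\epsilon_J^{15}\le4\epsilon_0^6,\qquad E\Delta=LD_J,\qquad\operatorname{Var}\Delta\le2LD_J^2,\qquad E\Gamma^2\le4LD_J^2 .$$
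As $L\ge\epsilon_0^{-4}$, the inequalities
$$|x|\le\epsilon_0,\qquad\Delta\ge d^{1-\alpha/2}/8,\qquad\Gamma\le\epsilon_0\Delta \tag{A.9}$$
hold together with probability at least $1-C\epsilon_0$.

By (4.3), the total duration $T=T_0+\sum_{j<J}2\kappa_jU_j$ lies in $[T_0,2T_0]$. Thus $p\equiv Td/(\delta^2n)$ lies in $[t,2t]$. With $\Lambda=\epsilon_*^{-19}$, we have $p\Lambda\le2\epsilon_*\le1/2$. Also $p\ge t\ge1/n$. Lemma B.3 gives a randomized design in $\mathcal G(t)$ under which (A.9) still has probability at least $1-C\epsilon_0$.

*Step 2: the learner.* Draw $\theta'$ from the posterior. Set $r_n(w)\equiv(1+\theta'_w)/2$ on the top block and $r_n(w)\equiv0$ elsewhere. With inner products taken over the top block,
$$\psi_{r_n}=\frac12+\frac\delta{4d}\langle\mathbf 1+\theta',\theta\rangle .$$
Let $\hat\psi$ be any function of the data and of the seeds of the design and learner. Condition on the design's seed and on data satisfying (A.9). The pair $(\theta',\hat\psi)$ is then independent of $\theta$.

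For $s=\pm1$, draw $\theta^s$ from the posterior given top sign $s$. Draw $(\theta'^s,\hat\psi^s)$ from the law of $(\theta',\hat\psi)$ given that $\theta'$ has top sign $s$. Make these four draws independent, and put
$$e_{s,s'}\equiv\hat\psi^{s'}-\frac12-\frac\delta{4d}\langle\mathbf 1+\theta'^{s'},\theta^s\rangle .$$
The estimator cancels from the alternating sum:
$$\sum_{s,s'}ss'\,e_{s,s'}=-\frac\delta{4d}\langle\theta'^+-\theta'^-,\theta^+-\theta^-\rangle .$$

The two vectors on the right are independent, each with mean $2S$ and covariance $V\equiv V^++V^-$. Their inner product has mean $4\Delta$ and variance
$$8S^\top VS+\|V\|_F^2\le16\Gamma\Delta+4\Gamma^2\le20\epsilon_0\Delta^2 .$$
It is therefore at least $2\Delta$ with probability at least $1-5\epsilon_0$. On that event, some $|e_{s,s'}|$ is at least $\delta\Delta/(8d)$.

Each of the four pairs of top signs has probability at least $(1-\epsilon_0)^2/4$. Removing the conditioning, we obtain
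$$P\big(|\hat\psi-\psi_{r_n}|\ge\delta d^{-\alpha/2}/64\big)\ge\tfrac14-C\epsilon_0\ge\tfrac15. \tag{A.10}$$
This applies in particular to the estimator that minimizes the left side for each value of the seeds. Hence, for some value of the seeds, (A.10) holds for all estimators. Fixing that value and substituting $\delta^2=T_0d/(tn)$ proves the theorem. ∎

**PROOF OF COROLLARY 3.1.** In (i), $d^{-\alpha}\ge1/e$. Apply Theorem 3.1 and Proposition 2.1.

For (ii), let $\hat p_w$ be the empirical frequency of stratum $w$ and $\bar Y$ the average reward. Under our prior,
$$|\mathscr E_n-(\bar Y-\psi_{r_n})|\le\frac\delta2\sum_w|\hat p_w-1/d| .$$
The right side has mean at most $(\delta/2)\sqrt{d/n}$. It exceeds half the threshold in (A.10) with probability at most $64\sqrt{d^{1+\alpha}/n}$, which is at most $1/30$ for small $c$. Apply (A.10) to $\bar Y$ minus the estimator of $\mathscr E_n$. ∎

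### A.4. *Proof of Theorem 3.2.*

Set $\ell\equiv\log n$ and $\delta\equiv1/2$. At every height, use
$$k\equiv\lceil\ell^{1/8}\rceil,\qquad b\equiv\lceil\ell^{5/4}\rceil,\qquad K\equiv b-k,\qquad\kappa\equiv4b\ell^{-5}.$$
Let $d=b^J$ be the largest power of $b$ not exceeding $n/32$, so that $J\le\ell$. The top block is one unit of height $J$.

Call a stratum *blank* if it has no reading. A group is blank if all its units are. A higher unit is blank if its key or its cipher is. By Lemma B.1, a blank block has $x=0$.

All rates equal $1$ until time $2\kappa$. Stage $j=0,\dots,J-1$ then lasts $\kappa b^{-j}$. During this stage, the key of a unit of height $j+1$ has rate $1/\kappa$ if its cipher was blank when the stage began. All other rates equal $1$. The duration $T$ lies in $[2\kappa,4\kappa]$, so
$$t_n=\kappa/(4b)\le p\equiv4Td/n\le\kappa/2 .$$
Thus Lemma B.3 applies, with an error $o(1)$.

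*Step 1: the top block is blank.* Let $q_j$ be the probability that a unit of height $j$ is not blank at completion. Then $q_0\le8\kappa$. A unit of height $j+1$ can fail to be blank in only two ways: neither of its groups was blank when its stage began, or a stratum at rate $1$ received a reading during the stage. The two groups are independent before the stage, so
$$q_{j+1}\le kKq_j^2+4\kappa b .$$
Since $k\kappa b^2\to0$, induction gives $q_j\le8\kappa b=o(1)$ for all $j\le J$.

*Step 2: $\theta$ is learned up to its top sign.* For each block with sign $\sigma$, we build a guess $f$ of the vector $(\sigma\theta_w)$. For a stratum, take $f\equiv1$. For a group, concatenate the guesses of its units.

For a higher unit, let $f_1,f_2$ be the guesses of its key and cipher. Let $\hat\varrho$ be the sign of $\sum f_1(w)y$, summed over the key's readings during the stage, with ties broken arbitrarily. Set $f\equiv\hat\varrho f_2$ on the cipher and $f\equiv1$ on the key.

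Let $e_j$ be the expected fraction of wrong entries at height $j$, maximized over the two signs. Then $e_0=0$. Suppose that $e_j\le1/8$.

Given the key's sign $\varrho$, its units are independent. By Hoeffding's inequality, the fraction of wrong entries in $f_1$ exceeds $1/4$ with probability at most $e^{-ck}$. Suppose that it does not and that the cipher is blank. Given $\theta$ and the past, the key then receives a Poisson$(4k)$ number of readings. The corresponding terms $\varrho f_1(w)y$ are independent signs with mean at least $1/4$. A Chernoff bound shows that $\hat\varrho\ne\varrho$ with conditional probability at most $e^{-ck}$.

The cipher fails to be blank with probability at most $Kq_j\le8\kappa b^2$. When $\hat\varrho=\varrho$, the wrong entries of $f$ on the cipher are exactly those of $f_2$. Hence
$$e_{j+1}\le e_j+k/b+8\kappa b^2+2e^{-ck}.$$
Since $J(k/b+8\kappa b^2+2e^{-ck})\to0$, the induction continues up to $J$ and gives $e_J\to0$.

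*Step 3: conclusion.* Let $s$ be a most frequent entry of the top block's guess $f$, and set $r_n(w)\equiv\mathbf 1\{f(w)=s\}$. If $\sigma$ is the top sign and $\omega$ is the fraction of wrong entries of $f$, then
$$s\sigma\Big(\psi_{r_n}-\frac12\Big)=\frac1{4d}\sum_{w:f(w)=s}s\sigma\theta_w\ge\frac18-\frac\omega2 .$$
With probability $1-o(1)$, this quantity is at least $1/9$ and the top block is blank. By Lemma B.3, the same holds in the trial, and hence for some fixed value of the seed. This proves (ii).

When the top block is blank, $\sigma$ is uniform given the data, while $s$ is a function of the data. This proves (iii). Property (i) holds by construction. ∎

## APPENDIX B: TECHNICAL LEMMAS

**LEMMA B.1.** *For a group with units indexed by $i$,*
$$\operatorname{artanh}x=\sum_i\operatorname{artanh}x_i,\qquad\Delta=\sum_i\Delta_i,\qquad\Gamma^2\le\sum_i\Gamma_i^2 .$$
*For a unit with key $1$ and cipher $2$, we have $x=x_1x_2$ and*
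$$x_1^2(1-x_2^2)^2\Delta_2\le\Delta\le\Delta_1+\Delta_2,\qquad\Gamma\le\sqrt{\Gamma_1^2+\Gamma_2^2}+\Delta_1+\Delta_2 .$$

**PROOF.** Given the sign of a group, its units are independent under the local posterior. This gives the first display.

In a unit, the key and cipher are independent under the local posterior, and the unit's sign is the product of theirs. Thus $x=x_1x_2$. Given that this product is $\pm1$, the key's sign $\varrho$ has mean $(x_1\pm x_2)/(1\pm x_1x_2)$. Consequently,
$$S=\left(\frac{x_2(1-x_1^2)}{1-x_1^2x_2^2}\,S_1,\ \frac{x_1(1-x_2^2)}{1-x_1^2x_2^2}\,S_2\right).$$
Both coefficients lie in $[-1,1]$, and the bounds on $\Delta$ follow.

Finally, conditioning on $\varrho$ gives
$$V^\sigma=E[V_1^\varrho\oplus V_2^{\varrho\sigma}\mid\sigma]+\operatorname{Var}(\varrho\mid\sigma)\,zz^\top,\qquad z\equiv(S_1,\sigma S_2).$$
Taking Frobenius norms gives the bound on $\Gamma$. ∎

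**LEMMA B.2.** *Consider a block whose past rates depended only on its own readings. Give all its strata a further common exposure $u$, and use the filtration generated by its readings.*

(i) *If its sign is uniform, then $x(u)$ is a martingale with jumps at most $2\delta$, and*
$$(1-x^2)^2\Delta\le\frac{d\langle x\rangle}{du}\le2\Delta .$$

(ii) *Given that its sign is $+1$, we have $S(u)-S(0)=M(u)+\int_0^ua(z)\,dz$, where $M$ is a martingale and*
$$\|a\|\le2\Gamma\Delta^{1/2},\qquad E\|M(u)\|^2\le4E\int_0^u\Gamma(z)^2\,dz .$$

**PROOF.** (i) Let $\mu$ be the local posterior mean of $\theta$. A reading $(w,y)$ has intensity $\delta^{-2}(1+\delta y\mu_w)/2$. By Bayes' rule, it changes $x$ by
$$\frac{\delta y(1-x^2)S_w}{1+\delta y\mu_w}.$$
This is at most $2\delta$ in absolute value. Summing the squared jumps against their intensities gives
$$\frac{d\langle x\rangle}{du}=(1-x^2)^2\sum_w\frac{S_w^2}{1-\delta^2\mu_w^2},$$
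and (i) follows.

(ii) Given sign $+1$, the reading has intensity $\delta^{-2}(1+\delta y\mu_w^+)/2$. It changes $\mu^\pm$ by $\delta yV^\pm_w/(1+\delta y\mu_w^\pm)$, where $V_w^\pm$ is the $w$th column of $V^\pm$. Summing over readings shows that $\mu^+$ has no drift and that $S$ has drift
$$a=-\sum_w\frac{S_w}{1-\delta^2(\mu_w^-)^2}\,V_w^- .$$
Its norm is at most $\frac43\Gamma\Delta^{1/2}$.

A jump of $S$ at $w$ has squared norm at most $2\delta^2(\|V_w^+\|^2+\|V_w^-\|^2)$, and such jumps have total intensity $\delta^{-2}$. Summing over $w$ gives the bound on $M$. ∎

**LEMMA B.3.** *Consider a schedule on $[0,T]$ with rates in $[1,\Lambda]$. Suppose that all rates equal $1$ on $[0,T/2]$, and that the schedule does not use the arrival times of readings in that interval. Let $p\equiv Td/(\delta^2n)$ satisfy $1/n\le p\le1/(2\Lambda)$.*

*There is a design, depending on an independent seed, with $g_i(1|w)\in[p,1/2]$, that reproduces the schedule within total variation distance $4\sqrt p$. The comparison concerns the joint law of the signs, the readings and the time stamps of the readings after $T/2$.*

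**PROOF.** The seed is a Poisson process of intensity $n/T$ on $(T/2,T]$. Let $N$ be its number of points. If $N>n$, treat everyone with probability $p$. By Chebyshev's inequality, this happens with probability at most $2/n\le2p$.

Otherwise, treat each of the first $n-N$ patients with probability $p$. Give the remaining patients the successive points as time stamps. Treat a patient in stratum $w$ with stamp $s$ with probability $p\lambda_w(s)$. This thinning yields readings at intensity
$$\frac{n}{Td}\,p\lambda_w(s)=\delta^{-2}\lambda_w(s),$$
as in the schedule.

Given the seed, the only discrepancy is the number of early readings. It is binomial$(n-N,p)$ instead of Poisson$(pn/2)$. The total variation distance between binomial$(m,p)$ and Poisson$(mp)$ is at most $p$ [2]. By Pinsker's inequality, the distance between Poisson$(z)$ and Poisson$(z')$ is at most $|z-z'|/\sqrt{z'}$. The total distance is therefore at most
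$$2p+p+\frac{p\,E|N-n/2|}{\sqrt{pn/2}}\le3p+\sqrt p\le4\sqrt p .$$
∎
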